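# The submodular secretary problem on every window and with limited resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the monotone submodular secretary problem on a long random-order stream, divided into equal segments, with a budget of one selection per segment on average. An anytime algorithm is competitive on the prefixes of such a stream. We ask what can be guaranteed on its *windows*: the items selected during any $w$ consecutive segments should compete, in expectation, with the best $w$ items that arrived there.

For one large length $w$, after a burn-in period, we obtain the asymptotically optimal ratio $1-1/e-\epsilon$, using $O(1/\epsilon)$ marginal evaluations per item and storing $w$ items. Windows of different lengths conflict: ratios $\rho_1,\dots,\rho_m$ can be approached after a burn-in, for every choice of $m$ large lengths, if and only if $\prod_j(1-\rho_j)\ge 1/e$. On all windows of a stream of $k$ segments, the best ratio is $\Theta(\ln\ln k/\ln k)$. If the end of the stream is unknown, a ratio proportional to a non-increasing function $\rho(w)\le 1/2$ is attainable at all lengths if and only if $\sum_w \rho(w)/(w\ln(1/\rho(w)))<\infty$. The last two guarantees need only one evaluation per item and no burn-in. The impossibility results hold even with unlimited resources and a known objective.

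## 1 Introduction

In the Submodular Secretary Problem (Gupta et al., 2010; Bateni et al., 2013), $n$ items arrive in a uniformly random order, and each must be irrevocably selected or rejected on arrival. At most $k$ items may be selected, and the payoff is a monotone submodular function $f$ of the selected set.

Hess and Sabato (2017) studied this problem for long-running systems. They split the input into $k$ segments and required an anytime guarantee: after $t$ segments, the selected set should compete with the best $t$ items seen so far. Their algorithm, CSS, obtains a ratio of $0.1933$ with one evaluation of a marginal contribution per item.

This guarantee lets an observer leave at any time, but the observer must have been present from the start. In a long-running system an observer may also join late, or old selections may expire. We therefore ask:

> Can the items selected during *any* $w$ consecutive segments compete with the best $w$ items of those segments?

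A guarantee for prefixes does not imply one for windows. Suppose that $f(S)=1$ if $S$ contains a red item and $f(S)=0$ otherwise, and that red items are very rare, although most segments contain one. Once a red item enters the set against which marginals are evaluated, all marginals vanish. An algorithm that never forgets this item cannot recognize another. Restarting every $w/2$ segments puts a complete run inside each window of length $w$, but this reduction loses a factor of about two and is tailored to one length.

**Our contribution.** We give three tight answers.

1. For a single large length, after a burn-in, the optimal ratio tends to $1-1/e$. Our algorithm, SWS, approaches $1-(1+1/q)^{-q}$ with $q$ evaluations per item, and its memory does not grow with the stream. For several large, widely separated lengths, the optimal tradeoff is $\prod_j(1-\rho_j)=1/e$.
2. For all lengths in $[w,Rw]$, where $w\ge\ln^3R$, the optimal ratio after a burn-in is $(1+o(1))\ln\ln R/\ln R$. One evaluation per item suffices.
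3. For all lengths at once, a convergence test determines the attainable ratios up to a constant factor. A ratio of order $1/(\ln w\,(\ln\ln w)^{\delta})$ is attainable for every $\delta>0$, while one of order $1/\ln w$ is not.

SWS scores an item against several nested sets of recent selections. Its analysis rests on a shift identity. Averaged over time, the marginal contribution of the newest selections to a window equals the increase in value from lengthening the window. This yields a greedy-type recursion in the *length* of the window.

**Structure of paper.** Section 2 defines the model and Section 3 states the results. SWS is described in Section 4, and Section 5 gives its analysis and the matching upper bounds. Section 6 treats all lengths at once, including short ones. Section 7 concludes. One calculation is deferred to Appendix A.

### Related work

For the usual objective, the value at the end of the stream, Feldman et al. (2011) obtained a ratio of $0.170$. Kesselheim and Tönnis (2017) approached $1/e$ for large $k$ with unlimited computation, and Agrawal et al. (2019) approached $1-1/e$ using a shortlist. Abdi et al. (2026) recently obtained $1/e$ for every $k$. They also obtained $1-1/e-o(1)$ for large $k$ with $4n+1$ value queries, and showed that this limit is optimal. These results do not bound the value selected inside a window.

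Expiring selections appear in the Temp Secretary Problem (Fiat et al., 2015; Kesselheim and Tönnis, 2016), where the objective is additive. Sliding-window streaming algorithms (Chen et al., 2016; Epasto et al., 2017) handle submodular objectives, but may choose the solution for a window after seeing it. Strongly adaptive regret (Daniely et al., 2015) is an analogous requirement for all intervals in online learning.

We borrow several tools.

- A price that rises exponentially with each selection and decays with time, analyzed through revenue and surplus, is used by Abdi et al. (2026).
- Our weighted score follows the idea of non-oblivious local search (Filmus and Ward, 2014). The constant $1-(1+1/q)^{-q}$ appears in the offline algorithm of Buchbinder and Feldman (2024), whose auxiliary function involves $2^q$ sets.
- One of our upper bounds uses the coverage function with latent groups of Abdi et al. (2026), who credit it to Udwani and Wajc. Sums of hard functions at different scales appear in Rubinstein and Zhao (2022).
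- Running the classical secretary rule on marginals in each segment is due to Bateni et al. (2013).

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. A set $\mathcal X$ of $n=kL$ items arrives in a uniformly random order, in $k$ *segments* of $L$ items each. The function $f:2^{\mathcal X}\to\mathbb R_+$ is monotone and submodular. Without loss of generality $f(\emptyset)=0$.

Let $f_A(B)=f(A\cup B)-f(A)$. An *evaluation* returns $f_A(x)$ for the current item $x$ and a set $A$ of previously selected items. We use the standard facts that $f_A(B)$ is non-increasing in $A$, and that

$$\sum_{z\in B}f_A(z)\ \ge\ f_A(B)\ \ge\ f(B)-f(A).\tag{1}$$

A *window* $I$ of length $w$ consists of $w$ consecutive segments. Let $\mathcal X_I$ be its items, and let $\mathrm{ALG}_I\subseteq\mathcal X_I$ be those that the algorithm selects. Define

$$\mathrm{OPT}_w=\mathbb E\big[\max\{f(O): O\subseteq\mathcal X_I,\ |O|\le w\}\big].$$

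The stream is exchangeable, so any $w$ fixed segments, consecutive or not, give the same value $\mathrm{OPT}_w$.

An algorithm is *$\rho$-competitive at length $w$ with burn-in $t_0$* if the following hold for all $L$, $k$ and $f$:

- It always satisfies $|\mathrm{ALG}_I|\le w$ for every window $I$ of length $w$.
- It satisfies $\mathbb E[f(\mathrm{ALG}_I)]\ge\rho\cdot \mathrm{OPT}_w$ for every such window that starts after segment $t_0$.

When no burn-in is specified, any finite $t_0$ is allowed. It may depend on the window lengths, but not on $L$, $k$ or $f$.

Our algorithms know $L$, and do not know $k$ unless we say so. Our upper bounds allow the algorithm to know $k$, $\mathcal X$ and $f$ in advance, and to use unlimited time and memory.

## 3 Main results

The first theorem concerns a fixed number of lengths.

**Theorem 3.1.** *Let $m\ge1$ and $\epsilon\in(0,1)$.*

*(a) Let $q\ge1$ be an integer, and let $\alpha_1,\dots,\alpha_m>0$ have sum at most $1$. There is a $w_0$ such that for any lengths $w_0\le w_1<\dots<w_m$, SWS can be tuned to be*

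$$\Big(1-(1+\alpha_j/q)^{-q}-\epsilon\Big)\text{-competitive at length }w_j\text{ for all }j\in[m],$$

*with burn-in $O(w_m/\epsilon)$. It makes at most $q$ evaluations per item and stores at most $w_m$ selected items.*

*(b) There is a $K$ with the following property. Suppose that $w_1\ge K$ and $w_{j+1}\ge Kw_j$ for all $j<m$, and that some algorithm is $\rho_j$-competitive at length $w_j$ for all $j$. Then there are $\alpha_1,\dots,\alpha_m\ge0$ with sum at most $1$ such that $\rho_j\le1-e^{-\alpha_j}+\epsilon$ for all $j$.*

For one length, the limiting ratios in (a) are $1/2$ with one evaluation and $5/9$ with two. In general, $(1+\alpha/q)^{-q}\le e^{-\alpha}+1/(2q)$ for $\alpha\in[0,1]$. Substituting $\alpha_j=-\ln(1-\rho_j)$ in (a), and letting $\epsilon\to0$ in (b), gives the following.

**Corollary 3.2.** *Let $\rho_1,\dots,\rho_m\in(0,1)$. The ratios $\rho_j-\epsilon$ are simultaneously attainable, for every $\epsilon>0$ and all sufficiently large lengths $w_1<\dots<w_m$, if and only if*

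$$\prod_{j=1}^m(1-\rho_j)\ge 1/e.$$

*In this case $O(1/\epsilon)$ evaluations per item suffice.*

For a wide range of lengths, one evaluation is asymptotically as good as unlimited resources.

**Theorem 3.3.** *Let $R$ be an integer. The following hold as $R\to\infty$, uniformly in $w$.*

*(a) If $w\ge\ln^3R$, then SWS with one evaluation per item can be tuned to be $(1-o(1))\frac{\ln\ln R}{\ln R}$-competitive at all lengths in $[w,Rw]$, with burn-in $O(Rw\ln^3R)$.*

*(b) For any $w\ge1$, an algorithm that is $\rho$-competitive at all lengths in $[w,Rw]$ has $\rho\le(1+o(1))\frac{\ln\ln R}{\ln R}$.*

The last theorem covers every window, however short or early.

**Theorem 3.4.** *Let $\rho:\mathbb N\to(0,1/2]$ be non-increasing. There exist $c>0$ and an algorithm that is $c\rho(w)$-competitive at every length $w$ if and only if*

$$\sum_{w=1}^\infty\frac{\rho(w)}{w\ln(1/\rho(w))}<\infty.\tag{2}$$

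*For a known $k$, the best ratio that can be guaranteed on all windows of the stream is $\Theta(\ln\ln k/\ln k)$. Both guarantees are attained with no burn-in, at most one evaluation per item, and at most one selection per segment.*

## 4 The SWS algorithm

SWS (Sliding Window Secretary) ignores the first $W$ segments, where $W$ is the largest length of interest. It divides the rest of the stream into *epochs* of $\ell$ segments, and runs $m$ separate *processes*. In each epoch, process $j$ receives a *slot* of $b_j\ge16$ consecutive segments, at a fixed location. The slots are disjoint, and a process sees only its own slots.

Alg. 1 lists one process. It works in *runs* of $N$ slots. Let $A_i$ be the set it selects in slot $i$ of the current run, with $A_i=\emptyset$ for $i\le 0$. The selections of the last $r$ slots are denoted

$$A(i,r)=A_{i-r+1}\cup\dots\cup A_i,\qquad A(i,0)=\emptyset.$$

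---
**Algorithm 1** One process of SWS

**Input:** positive integers $b,q,J,N$, and $\gamma>0$.

1. Draw $U$ uniformly from $\{0,\dots,N-1\}$ and ignore the first $U$ slots.
2. Start a new run. For $i=1,\dots,N$:
   - Let $h=\sum_{p=1}^q(1+\gamma)^{p-1}f_{A(i-1,\,pJ-1)}$.
   - Run $\mathrm{Price}(h,b)$ on the next slot, and let $A_i$ be the set it selects.
3. Return to step 2.

---

The function $h$ is monotone and submodular, and a marginal of $h$ costs $q$ evaluations. The process needs only the selections of its last $qJ$ slots. The random delay makes the position of a given slot within its run uniform.

### 4.1 Selecting with a moving price

Within a slot, the process faces a stand-alone problem. It may select $b$ items from $b$ segments, and should collect a $b/w$ fraction of the value that the optimum of $w$ other segments would still add. The relative error must be small however large $w$ is compared to $b$, since the slots must fit into the shortest window. Alg. 2 does this by setting its initial price from a sample.

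---
**Algorithm 2** $\mathrm{Price}(h,b)$

1. Set $\eta=b^{-1/4}$, $s=\lceil\eta b\rceil$ and $A=\emptyset$.
2. Observe the first $s$ segments, called the *sample*. Let $\theta_0$ be the largest value of $h(x)$ among their items.
3. For each remaining item $x_t$, where $t=1,\dots,(b-s)L$:
   - Set $\theta_t=\theta_0\exp\big(\eta(|A|-t/L)\big)$.
   - If $|A|<b$ and $h_A(x_t)>\theta_t$, select $x_t$ and add it to $A$.

---

## 5 Analysis

Section 5.1 bounds the value collected in one slot. Section 5.2 turns this into a bound for windows, using the shift identity. Section 5.3 sets the parameters, proving part (a) of Theorems 3.1 and 3.3. Section 5.4 proves part (b) of both.

### 5.1 The value collected in a slot

Fix $w\le W$. Let $P$ be the items of the first $w$ segments, which SWS ignores. Let $O\subseteq P$ maximize $f$ subject to $|O|\le w$, with ties broken by a fixed rule. Then $\mathbb E[f(O)]=\mathrm{OPT}_w$.

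**Lemma 5.1.** *Fix the delay $U$ and a slot of a run. Let $h$ be the function used in this slot, and let $A$ be the output of $\mathrm{Price}(h,b)$. Then*

$$\mathbb E[h(A)]\ \ge\ \frac bw\Big(\mathbb E[h_A(O)]-11\eta\,\mathbb E[h(O)]\Big).$$

*Proof.* Let $A^t$ be the set selected in the slot before $x_t$ arrives. Let $c_t$ indicate that $x_t$ is selected, and let $u_t$ indicate that $|A^t|<b$. Put $\Lambda=h_A(O)/w$. We have $h(A)=\mathrm{Rev}+\mathrm{Sur}$, where

$$\mathrm{Rev}=\sum_tc_t\theta_t,\qquad \mathrm{Sur}=\sum_tu_t\,(h_{A^t}(x_t)-\theta_t)^+.$$

*The surplus.* Condition on all items that the process has seen before $x_t$. This determines $h$, $A^t$, $\theta_t$ and $u_t$. The item $x_t$ has the same conditional distribution as the item in each of the $wL$ positions of $P$. In addition, by Eq. (1) and $A^t\subseteq A$,

$$\sum_{z\in P}(h_{A^t}(z)-\theta_t)^+\ \ge\ (h_{A^t}(O)-w\theta_t)^+\ \ge\ w(\Lambda-\theta_t)^+.$$

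Therefore

$$\mathbb E[\mathrm{Sur}]\ \ge\ \mathbb E\Big[\frac1L\sum_tu_t(\Lambda-\theta_t)^+\Big].\tag{3}$$

*The revenue.* We claim that in every execution,

$$\frac1L\sum_t\min(\theta_t,\Lambda)\ \le\ e^\eta\,\mathrm{Rev}+\eta b\Lambda+\eta\theta_0.\tag{4}$$

This is trivial if $\theta_0=0$, so assume $\theta_0>0$. Fix $y>0$. Let $z_t=\eta^{-1}\ln(\theta_t/y)$ and $\Phi_t=(z_t+1/L)^+$, extending these definitions one step past the last item. Then $\Phi_{t+1}=(z_t+c_t)^+$.

If $z_t>0$, then $\Phi_{t+1}-\Phi_t=c_t-1/L$. Otherwise, $\Phi_{t+1}-\Phi_t\le c_t\mathbb 1[z_t>-1]$. Summing over $t$ and using $\Phi\ge0$ gives

$$\frac1L\sum_t\mathbb 1[\theta_t>y]\ \le\ \sum_tc_t\mathbb 1[e^\eta\theta_t>y]+\Phi_1.$$

Here $\Phi_1=\eta^{-1}(\ln(\theta_0/y))^+\le\eta^{-1}\sqrt{\theta_0/y}$. Integrate over $y\in(0,\Lambda)$. The last term contributes at most

$$\frac2\eta\sqrt{\theta_0\Lambda}\ \le\ \frac1\eta\Big(\sqrt b\,\Lambda+\frac{\theta_0}{\sqrt b}\Big)=\eta b\Lambda+\eta\theta_0,$$

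which proves Eq. (4).

*A good event.* Rank the items of the slot by $h(x)$, breaking ties by a fixed rule. Let $\mathcal E$ be the event that the sample contains one of the top $s$ items, but not the top item $x^*$. Given $h$, $P$ and the unordered contents of the slot, the order of the slot is uniform. Hence the conditional probability that $\mathcal E$ fails is at most

$$\frac sb+\Big(1-\frac sb\Big)^s\le2\eta+e^{-1/\eta^2}\le3\eta.$$

Since $\Lambda\le h(O)/w$, it follows that

$$\mathbb E[\Lambda\mathbb 1_{\mathcal E}]\ \ge\ \mathbb E[\Lambda]-3\eta\,\mathbb E[h(O)]/w.\tag{5}$$

We show two consequences of $\mathcal E$. The first is that $u_t=1$ for all $t$. If an item with $h(x_t)\le\theta_0$ is selected, then $\theta_t<\theta_0$, and so $|A^t|<t/L\le b-s$. Thus at most $b-s$ items are held just after any such selection. Under $\mathcal E$, at most $s-1$ items have $h(x)>\theta_0$. Hence $|A|\le b-1$.

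The second is that $\theta_0\le3h(A)$. Assume $\theta_0>0$, and let $x^*=x_t$. If $x^*$ is selected, then $h(A)\ge h(x^*)\ge\theta_0$. Otherwise $h_{A^t}(x^*)\le\theta_t$. In this case $A^t\neq\emptyset$, since an empty $A^t$ gives $\theta_t<\theta_0\le h(x^*)$. Let $t'<t$ be the time of the latest selection. Then $\theta_t\le e^\eta\theta_{t'}\le2h(A)$, and so

$$\theta_0\le h(x^*)\le h(A^t)+\theta_t\le3h(A).$$

*Combining the bounds.* Sum the identity $\Lambda=\min(\theta_t,\Lambda)+(\Lambda-\theta_t)^+$ over $t$, and apply Eq. (4). Under $\mathcal E$ we get

$$(b-s-\eta b)\Lambda\ \le\ e^\eta\,\mathrm{Rev}+3\eta h(A)+\frac1L\sum_tu_t(\Lambda-\theta_t)^+.$$

The right-hand side is always non-negative. Taking expectations, and using Eq. (3), $s\le2\eta b$ and $e^\eta\le1+2\eta$, we obtain

$$(1-3\eta)\,b\,\mathbb E[\Lambda\mathbb 1_{\mathcal E}]\le(1+5\eta)\,\mathbb E[h(A)].$$

Thus $\mathbb E[h(A)]\ge(1-8\eta)\,b\,\mathbb E[\Lambda\mathbb 1_{\mathcal E}]$. The lemma follows from Eq. (5) and $\Lambda\le h(O)/w$. $\square$

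### 5.2 From slots to windows

**Theorem 5.2.** *Let $w\le W$, and consider a process with $\gamma=Jb/w$. Let $1\le r\le qJ$ be an integer with $rb\le w$. If a window $I$ starts after segment $W+N\ell$ and contains $r$ complete epochs, then*

$$\mathbb E[f(\mathrm{ALG}_I)]\ \ge\ \Big(\frac r{qJ}\big(1-(1+\gamma)^{-q}\big)\big(1-11b^{-1/4}\big)-\frac rN\Big)\mathrm{OPT}_w.$$

When $q=1$, the process does not depend on $\gamma$. The theorem then applies to the same process for every $w\le W$.

*Proof.* The stream is long enough to contain a complete run when $U=0$. Consider this run, and for the analysis set $A_i=\emptyset$ also for $i>N$. Define

$$G(d)=\sum_{i\in\mathbb Z}\mathbb E[f(A(i,d))],\qquad D(d)=\sum_{i=1}^N\mathbb E[f_{A(i-1,d-1)}(A_i)].$$

We have $f(A(i,d))=f(A(i-1,d-1))+f_{A(i-1,d-1)}(A_i)$. Summing over all integers $i$ gives the shift identity

$$G(d)-G(d-1)=D(d).\tag{6}$$

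By submodularity, $D$ is non-increasing. Hence $G$ is concave, and $G(0)=0$.

Write $a_p=(1+\gamma)^{p-1}$ and $V=(1-11b^{-1/4})\mathrm{OPT}_w$. In slot $i$, Eq. (1) gives

$$h_{A_i}(O)\ge\sum_pa_p\big(f(O)-f(A(i,pJ))\big),\qquad h(O)\le\sum_pa_pf(O).$$

Apply Lemma 5.1 and sum over $i\in[N]$. All terms of $G$ are non-negative, so

$$\sum_pa_pD(pJ)\ \ge\ \frac bw\sum_pa_p\big(NV-G(pJ)\big).$$

By Eq. (6) and the monotonicity of $D$, we have $J\cdot D(pJ)\le G(pJ)-G((p-1)J)$. Multiplying the last display by $J$ and rearranging,

$$\sum_{p=1}^q\Big((1+\gamma)^pG(pJ)-(1+\gamma)^{p-1}G((p-1)J)\Big)\ \ge\ \gamma NV\sum_{p=1}^qa_p.$$

The left side telescopes to $(1+\gamma)^qG(qJ)$. The right side equals $((1+\gamma)^q-1)NV$. By concavity,

$$G(r)\ \ge\ \frac r{qJ}\,G(qJ)\ \ge\ \frac r{qJ}\big(1-(1+\gamma)^{-q}\big)NV.\tag{7}$$

Fewer than $r$ nonzero terms of $G(r)$ have $i\notin[N]$. Each is the expected value of a set of at most $rb\le w$ items, taken from at most $w$ fixed segments, so it is at most $\mathrm{OPT}_w$. Thus

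$$\frac1N\sum_{i=1}^N\mathbb E[f(A(i,r))]\ \ge\ \frac{G(r)}N-\frac rN\,\mathrm{OPT}_w.\tag{8}$$

Finally, consider the slot of the process in the last complete epoch of $I$. It is preceded by at least $N$ slots. Its index $i$ within its run is therefore uniform on $[N]$, and it depends only on $U$. The set $\mathrm{ALG}_I$ contains the set $A(i,r)$ of that run. Given $U$, exchangeability shows that this set has the same distribution as in the run analyzed above. Hence $\mathbb E[f(\mathrm{ALG}_I)]$ is at least the left side of Eq. (8), and Eq. (7) completes the proof. $\square$

### 5.3 Lower bounds on the competitive ratio of SWS

A window of length $v$ meets at most $v/\ell+2$ epochs. If it starts after segment $W$, it contains at least $\lfloor v/\ell\rfloor-1\ge v/\ell-2$ complete epochs.

*Proof of Theorem 3.1(a).* Let $\delta=\epsilon/5$. Choose $\ell\ge1/\delta$ so large that the slot lengths $b_j=\lfloor(1-\delta)\alpha_j\ell\rfloor$ all satisfy $11b_j^{-1/4}\le\delta$. Let $w_0=(q+2)\ell/\delta$ and $W=w_m$. For process $j$, set

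$$J_j=\Big\lfloor\frac{w_j/\ell-2}q\Big\rfloor,\qquad N_j=\Big\lceil\frac{qJ_j}\delta\Big\rceil,\qquad\gamma_j=\frac{J_jb_j}{w_j}.$$

An epoch has at most $(1-\delta)\ell$ selections. A window of length $v\ge w_0$ therefore has at most $(1-\delta)(v+2\ell)\le v$. In addition,

$$\alpha_j\ \ge\ q\gamma_j\ \ge\ \Big(1-\frac{(q+2)\ell}{w_j}\Big)\Big((1-\delta)\alpha_j-\frac1\ell\Big)\ \ge\ \alpha_j-3\delta.$$

Apply Theorem 5.2 to process $j$, with $w=w_j$ and $r=qJ_j$. The function $x\mapsto1-(1+x/q)^{-q}$ is $1$-Lipschitz on $[0,\infty)$, so the ratio is at least $1-(1+\alpha_j/q)^{-q}-5\delta$.

The burn-in is $W+\ell\max_jN_j=O(w_m/\epsilon)$. The number of stored items is at most $\sum_jqJ_jb_j\le\sum_j\alpha_jw_j\le w_m$. $\square$

*Proof of Theorem 3.3(a).* Let

$$K=\Big\lfloor\frac{\ln R}{(\ln\ln R)^2}\Big\rfloor,\qquad m=\Big\lceil\frac{\ln R}{\ln K}\Big\rceil.$$

Then $m=(1+o(1))\ln R/\ln\ln R$ and $K=o(m)$. Use $m$ processes with $q=1$ and slots of length $b=m$. Set

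$$\ell=(m+1)b,\qquad W=Rw,\qquad J_j=\lceil K^jw/\ell\rceil,\qquad N_j=m^2J_j.$$

For large $R$, the assumption $w\ge\ln^3R$ gives $w\ge2m\ell$. A window of length $v\ge w$ then has at most $\frac m{m+1}(v+2\ell)\le v$ selections.

Given $v\in[w,Rw]$, choose $j\in[m]$ with $K^{j-1}w\le v\le K^jw$, and let $r=\lfloor v/\ell\rfloor-1\le J_j$. Theorem 5.2, applied to process $j$ at length $v$, gives the ratio

$$\frac{rb}v\cdot\frac{1-11m^{-1/4}}{1+J_jb/v}-\frac r{N_j}.$$

Here $rb/v\ge(1-1/m)/(m+1)$, while $J_jb/v\le(K+1)/m=o(1)$ and $r/N_j\le1/m^2$. The ratio is therefore at least $(1-o(1))/m$.

Since $K^m\le KR$, the burn-in is $O(m^2KRw)=O(Rw\ln^3R)$. $\square$

### 5.4 Matching upper bounds

Both upper bounds use disjoint classes of items $\mathcal X_1,\dots,\mathcal X_m$, where class $j$ is valuable mainly at length $w_j$. Let $t_0$ be a burn-in that is valid for all $m$ lengths, and let $M$ be a common multiple of the lengths. Let $I_0$ consist of segments $t_0+1,\dots,t_0+M$, and define

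$$\alpha_j=\mathbb E\big[|\mathrm{ALG}_{I_0}\cap\mathcal X_j|\big]/M.$$

For each $j$, partition $I_0$ into windows of length $w_j$, and let $I_j$ be one of them, chosen uniformly and independently of the run. The cardinality constraint and linearity of expectation give

$$\sum_i\alpha_i\le1,\qquad\mathbb E\big[|\mathrm{ALG}_{I_j}\cap\mathcal X_i|\big]=\alpha_iw_j.\tag{9}$$

*Proof of Theorem 3.1(b).* Choose $K$ so that $1/K+m/\sqrt K\le\epsilon/2$. Then choose $k\ge2(t_0+M)$ so that $2w_m^3/k\le\epsilon/4$.

Let $\mathcal X_j$ consist of $Q$ disjoint *groups* of $w_j$ items each. Add worthless items so that $k$ divides $n$. Define

$$F_j(S)=1-\prod_{\text{groups }C\text{ of }\mathcal X_j}\Big(1-\frac{|S\cap C|}{w_j}\Big),\qquad f=\sum_j\sqrt{w_j}\,F_j.$$

If one representative is drawn uniformly and independently from each group of $\mathcal X_j$, then $F_j(S)$ is the probability that $S$ contains a representative. Hence $F_j$ is monotone and submodular, and $F_j(S)\le\min(1,|S|/w_j)$.

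We first bound the optimum. A window of length $w_j$ is a uniformly random subset of $\mathcal X$ of density $p=w_j/k$. As $Q\to\infty$, it contains a given group of $\mathcal X_j$ with probability tending to $p^{w_j}>0$, and two given groups with probability tending to $p^{2w_j}$. By Chebyshev's inequality, it contains some group of $\mathcal X_j$ with probability tending to $1$. Thus, for large $Q$,

$$\mathrm{OPT}_{w_j}\ge(1-\epsilon/4)\sqrt{w_j}\quad\text{for all }j.$$

We now bound the algorithm. At each arrival in $I_j$, at most $w_j^2$ items of $\mathcal X_j$ share a group with an item already selected in $I_j$. The arrival is uniform among at least $n/2$ items. There are $w_jL$ arrivals, so $\mathrm{ALG}_{I_j}$ contains two items from one group of $\mathcal X_j$ with probability at most $2w_j^3/k\le\epsilon/4$.

Otherwise $F_j(\mathrm{ALG}_{I_j})=1-(1-1/w_j)^{|\mathrm{ALG}_{I_j}\cap\mathcal X_j|}$. By Jensen's inequality and Eq. (9),

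$$\mathbb E[F_j(\mathrm{ALG}_{I_j})]\ \le\ 1-(1-1/w_j)^{\alpha_jw_j}+\frac\epsilon4\ \le\ 1-e^{-\alpha_j}+\frac1K+\frac\epsilon4.$$

The last step uses $(1-1/w_j)^{w_j-1}\ge1/e$.

A class $i<j$ contributes at most $\sqrt{w_i}$ to $f(\mathrm{ALG}_{I_j})$, and a class $i>j$ contributes at most $w_j/\sqrt{w_i}$. Both quantities are at most $\sqrt{w_j/K}$. Altogether,

$$(1-\epsilon/4)\rho_j\le1-e^{-\alpha_j}+3\epsilon/4.$$

Since $\rho_j\le1$, the claim follows. $\square$

For many lengths, a simpler function allows a smaller separation between them.

**Lemma 5.3.** *Fix $k\ge t_0+M$. Suppose that on streams of $k$ segments, an algorithm is $\rho_j$-competitive at length $w_j$ with burn-in $t_0$, for all $j\in[m]$. Then for every $\sigma>1$,*

$$\sum_{j=1}^m\rho_j\ \le\ \frac\sigma{\sigma-1}+\sum_{i<j}\sigma^{j-i}\,\frac{w_i}{w_j}.$$

*Proof.* Let $L$ be a multiple of $m$, split $\mathcal X$ into $m$ equal classes, and let

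$$f(S)=\sum_i\sigma^{-i}\min(|S\cap\mathcal X_i|,w_i).$$

As $L\to\infty$, a window of length $w_j$ contains at least $w_j$ items of class $j$ with probability tending to $1$. Thus $\mathrm{OPT}_{w_j}\ge(1-o(1))\sigma^{-j}w_j$. By Eq. (9),

$$\mathbb E[f(\mathrm{ALG}_{I_j})]\le\sum_{i<j}\sigma^{-i}w_i+w_j\sum_{i\ge j}\sigma^{-i}\alpha_i.$$

Divide by $\sigma^{-j}w_j$ and sum over $j$. The coefficient of $\alpha_i$ is $\sum_{j\le i}\sigma^{j-i}\le\sigma/(\sigma-1)$. Using $\sum_i\alpha_i\le1$ and letting $L\to\infty$ proves the lemma. $\square$

*Proof of Theorem 3.3(b).* Let $K=\lceil\ln R\rceil$ and $m=\lfloor\ln R/\ln K\rfloor+1$. Apply Lemma 5.3 with $w_j=K^{j-1}w$, $M=w_m$ and $\sigma=\sqrt{\ln K}$. Dividing by $m$ gives

$$\rho\ \le\ \frac\sigma{(\sigma-1)m}+\frac\sigma{K-\sigma}\ =\ (1+o(1))\frac{\ln\ln R}{\ln R}.\qquad\square$$

## 6 Adapting to all window lengths

SWS requires long windows and a burn-in. Alg. 3 removes both requirements at the cost of a constant factor. It keeps one set $T_j$ for each *scale* $j$, and empties this set at random times.

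In each segment it uses the classical secretary rule, which selects a maximal item with probability at least $1/e$ for every $L$ (Dynkin, 1963; Gilbert and Mosteller, 1966). Ties are broken by independent random priorities.

---
**Algorithm 3** Selection at all scales

**Input:** positive integers $B_j$, and numbers $\alpha_j>0$ with $\sum_j\alpha_j\le1$.

1. Set $T_j=\emptyset$ for all $j$. By a fair coin, declare either the odd or the even segments *active*. Ignore the others.
2. Assign each active segment independently to scale $j$ with probability $\alpha_j$, and ignore it with the remaining probability.
3. In a segment assigned to scale $j$:
   - With probability $1/B_j$, set $T_j=\emptyset$.
   - Run the secretary rule on the values $f_{T_j}(x)$. Add the selected item, if any, to $T_j$.

---

**Lemma 6.1.** *Alg. 3 is $(\alpha_j/48)$-competitive with no burn-in at every length $w$ such that $B_j\le w\le B_j/\alpha_j$.*

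*Proof.* The cardinality constraint holds because each segment has at most one selection.

Fix a segment $t$. Condition on the parity and on the assignments up to $t$, and suppose that $t$ is the $i$-th segment assigned to scale $j$. Let $T$ be the set $T_j$ used for the evaluations in this segment. Let $v=\mathbb E[f(T)]$, and let $d$ be the expected increase in $f(T_j)$ caused by the selection in this segment. We prove two lower bounds on $d$.

First, let $s=\lceil w/2\rceil$. Since $w\le k$, there are at least $s-1$ inactive segments. Let $P$ be the items of segment $t$ together with those of $s-1$ fixed inactive segments. Let $O$ be the best subset of $P$ of size at most $w$. A window of length $w$ is covered by two sets of $s$ segments, so subadditivity gives $\mathbb E[f(O)]\ge\mathrm{OPT}_w/2$.

Given $T$ and $P$, segment $t$ is a uniformly random subset of $P$ of size $L$, in uniform order. Rank $O$ by $f_T$. For each $a\le|O|$, the segment contains one of the top $a$ items with probability at least

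$$1-(1-1/s)^a\ge1-e^{-a/w}\ge(1-1/e)\,a/w.$$

Summation by parts shows that the expected largest marginal in the segment is at least $\frac{1-1/e}w\sum_{z\in O}f_T(z)$. Since $(1-1/e)/e>1/5$, Eq. (1) gives

$$d\ \ge\ \frac{\mathrm{OPT}_w/2-v}{5w}.\tag{10}$$

Second, let $\phi(a)$ be the expected value of $T_j$ after processing $a$ segments, starting from the empty set and never emptying it. By exchangeability, this does not depend on which segments are used. Put $\Delta(a)=\phi(a+1)-\phi(a)\ge0$.

Let $Y\in\{0,\dots,i-1\}$ be the number of segments that were processed to build $T$. It is independent of the arrival order, and $\mathbb P[Y\ge a]=(1-1/B_j)^a$ for $a\le i-1$. Hence $\mathbb P[Y>a]\le B_j\,\mathbb P[Y=a]$ for all $a$, and

$$v=\sum_a\mathbb P[Y>a]\Delta(a)\ \le\ B_j\sum_a\mathbb P[Y=a]\Delta(a)=B_jd.\tag{11}$$

Eq. (10), Eq. (11) and $B_j\le w$ imply $d\ge\mathrm{OPT}_w/(12w)$.

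Now fix a window $I$ of length $w$. Say that a segment of $I$ *counts* if it is assigned to scale $j$, and $T_j$ is not emptied in a later segment of $I$. When an item is selected in a counted segment, $T_j$ contains the selections of all earlier counted segments. By submodularity, $f(\mathrm{ALG}_I)$ is at least the sum of the increases in the counted segments.

Each segment is assigned to scale $j$ with probability $\alpha_j/2$. In that case, at most $w/2$ active segments follow it in $I$. Given the entire history through this segment, it therefore counts with probability at least $1-w\alpha_j/(2B_j)\ge1/2$. Thus

$$\mathbb E[f(\mathrm{ALG}_I)]\ \ge\ w\cdot\frac{\alpha_j}2\cdot\frac12\cdot\frac{\mathrm{OPT}_w}{12w}=\frac{\alpha_j}{48}\,\mathrm{OPT}_w.\qquad\square$$

Given a function $\rho$ as in Theorem 3.4, define

$$B_1=1,\qquad\rho_j=\rho(B_j),\qquad B_{j+1}=\lceil8/\rho_j\rceil B_j.\tag{12}$$

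Lemma A.1 shows that Eq. (2) holds if and only if $\sum_j\rho_j<\infty$.

*Proof of Theorem 3.4.* Suppose that Eq. (2) holds. Let $Z=9+\sum_j\rho_j$, and run Alg. 3 with $\alpha_j=\rho_j/Z$. Then $B_{j+1}\le9B_j/\rho_j\le B_j/\alpha_j$. By Lemma 6.1, the ratio at any length $w\in[B_j,B_{j+1})$ is at least $\rho_j/(48Z)\ge\rho(w)/(48Z)$.

Conversely, suppose that some algorithm is $c\rho(w)$-competitive at every length. We may assume $c\le1$. Replacing $\rho$ by $c\rho$ changes each term of Eq. (2) by a bounded factor, so we may further assume $c=1$.

For $i<j$, Eq. (12) gives $B_i/B_j\le(\rho_i/8)\,16^{-(j-i-1)}$. Apply Lemma 5.3 to $B_1,\dots,B_m$ with $\sigma=2$. This yields

$$\sum_{j\le m}\rho_j\ \le\ 2+\sum_{i\le m}\frac{\rho_i}4\sum_{a\ge0}8^{-a}\ \le\ 2+\frac13\sum_{i\le m}\rho_i.$$

Hence $\sum_{j\le m}\rho_j\le3$ for every $m$, and Eq. (2) follows.

Finally, suppose that $k$ is known. Let $m$ be the least integer with $m^m\ge k$, so that $m=O(\ln k/\ln\ln k)$. Run Alg. 3 with $\alpha_j=1/m$ and $B_j=m^{j-1}$ for $j\in[m]$. By Lemma 6.1, the ratio is at least $1/(48m)$ on every window.

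For the matching upper bound, use the proof of Theorem 3.3(b) with $w=1$, $R=k$ and $t_0=0$. There $M\le k$, so Lemma 5.3 applies to streams of exactly $k$ segments. $\square$

## 7 Conclusion

After a burn-in, a long sliding window admits the same optimal ratio $1-1/e$ as the ordinary problem, and this ratio can be approached with resources that do not grow with the stream. The additional difficulty lies in serving different lengths, which must share the selection budget. Over a wide range of lengths this is the only obstacle up to constant factors, and one evaluation per item suffices.

Three questions remain open. We do not know whether $1-(1+1/q)^{-q}$ is optimal for a fixed number $q$ of evaluations, even for $q=1$. Our tradeoff is shown to be tight for widely separated lengths, and nearby lengths may allow better ratios. We also do not know whether the sharp constants can be obtained without a burn-in.

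## References

H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 9(4):32, 2013.

N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. arXiv:2408.03583, 2024.

J. Chen, H. L. Nguyen, and Q. Zhang. Submodular maximization over sliding windows. arXiv:1611.00129, 2016.

A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Math. Dokl.*, 4:627–629, 1963.

A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Submodular optimization over sliding windows. In *WWW*, 2017.

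M. Feldman, J. Naor, and R. Schwartz. Improved competitive ratios for submodular secretary problems. In *APPROX/RANDOM*, pages 218–229, 2011.

A. Fiat, I. Gorelik, H. Kaplan, and S. Novgorodov. The temp secretary problem. arXiv:1507.01732, 2015.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2):514–542, 2014.

J. P. Gilbert and F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 61(313):35–73, 1966.

A. Gupta, A. Roth, G. Schoenebeck, and K. Talwar. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*, pages 246–257, 2010.

T. Hess and S. Sabato. The submodular secretary problem under a cardinality constraint and with limited resources. arXiv preprint, 2017.

T. Kesselheim and A. Tönnis. Think eternally: Improved algorithms for the temp secretary problem and extensions. arXiv:1606.06926, 2016.

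T. Kesselheim and A. Tönnis. Submodular secretary problems: Cardinality, matching, and linear constraints. In *APPROX/RANDOM*, 2017.

A. Rubinstein and J. Zhao. Budget-smoothed analysis for submodular maximization. In *ITCS*, 2022.

## A Deferred Proofs

**Lemma A.1.** *Let $\rho:\mathbb N\to(0,1/2]$ be non-increasing, let $S$ be the series in Eq. (2), and let $\rho_j$ be as in Eq. (12). Then*

$$S/6\ \le\ \sum_j\rho_j\ \le\ 1+2S.$$

*Proof.* Let $S_j$ be the part of the series with $B_j\le w<B_{j+1}$, and let $H_j$ be the sum of $1/w$ over the same range. Comparing $H_j$ with an integral, and using $\rho_j\le1/2$, gives

$$\ln(1/\rho_j)\ \le\ H_j\ \le\ 1+\ln(9/\rho_j)\ \le\ 6\ln(1/\rho_j).$$

The function $x/\ln(1/x)$ is increasing on $(0,1)$. Therefore

$$\rho_{j+1}\,\frac{\ln(1/\rho_j)}{\ln(1/\rho_{j+1})}\ \le\ S_j\ \le\ 6\rho_j.$$

Summing the right inequality proves $S\le6\sum_j\rho_j$.

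If $\rho_{j+1}\ge\rho_j/2$, then $\rho_{j+1}\ge\rho_j^2$, and the left inequality gives $\rho_{j+1}\le2S_j$. Otherwise $\rho_{j+1}\le\rho_j-\rho_{j+1}$. In both cases

$$\rho_{j+1}\le2S_j+(\rho_j-\rho_{j+1}).$$

Summing over $j$ and adding $\rho_1$ gives $\sum_j\rho_j\le2\rho_1+2S\le1+2S$. $\square$
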